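# A Critical Decay Rate for the Lower Bound in Murphy's Multiplier Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Murphy's multiplier algorithm sends its penalty parameter to infinity and keeps the trial multipliers above a vanishing bound $L_k$. We fix the penalty parameter, take $L_k=L_1k^{-p}$, and show that the critical exponent is three. Suppose the program is convex and differentiable, Slater's condition holds, and the trial solutions are bounded. If $p<3$, all limit points of the multipliers are optimal and a subsequence of the trial solutions converges to an optimal solution. If $p>3$, the multipliers can converge to a nonoptimal vector. For $3/2\le p<3$, the least infeasibility during iterations $K$ to $2K$ is at most $K^{p/3-1+o(1)}$, and this exponent is sharp. The case $p=3$ is left open.

---

Let NLP denote the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0 \text{ for } i=1,\ldots,m, \tag{1}$$

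where $x\in\mathbb R^n$, and let $f^*$ be its optimal value. Murphy [11] transforms the constraints with the kernel

$$h(y)=\begin{cases} y\exp(y) & \text{if } y\ge -1,\\ -\exp(-1) & \text{otherwise.}\end{cases} \tag{2}$$

His algorithm minimizes the resulting Lagrangian, multiplies each trial multiplier by $h'(r_kg_i(x_k))$, and moves the product into an interval $[L_k,U_k]$ with $L_k\to0$ and $U_k\to\infty$. His proof requires $r_k\to\infty$, which he acknowledges as a weakness in comparison with the method of multipliers. On convex programs that method works with any fixed parameter [14].

The bound $L_k$ enters [11] only as a device for the proof. We ask whether it can do the work of the growing parameter, and if so, how quickly it may vanish.

The published theory does not answer this. With $r$ fixed and no bounds, algorithms of this type are the entropy-like proximal, or nonlinear rescaling, methods of Iusem, Svaiter and Teboulle [9], Teboulle [16], and Polyak and Teboulle [12]. The general convergence theorems there rest on conditions that imply

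$$h'(y)\ge \exp(h''(0)y). \tag{3}$$

Murphy's kernel violates (3) at every $y\ne0$. Even for kernels satisfying (3), the standard primal conclusions concern averages of the trial solutions [10, 12, 17]. Other kernels have been handled by giving each constraint its own parameter, which grows as its multiplier shrinks [1, 2, 15]. Fixed bounds on the multipliers are studied in [3], and expanding bounds for the quadratic method in [4, 7]. We have found no published result giving the admissible decay of a lower bound when $r$ is fixed.

The usual estimates, adapted in Theorem 1 below, give convergence for $L_k=L_1k^{-p}$ with $p<2$. We show that convergence continues up to $p=3$ and can fail beyond it. The range $2\le p<3$ needs a different argument, which compares iterations at which the small multipliers have returned to their earlier magnitudes.

Our positive results need neither (3) nor the particular form (2). A **kernel** will be any convex, nondecreasing, continuously differentiable function $h$ on $\mathbb R$ that is bounded below, is $C^3$ near zero, and has $h(0)=0$, $h'(0)=1$ and $\alpha=h''(0)>0$. Both (2) and $\exp(y)-1$ are kernels.

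We record two preliminary facts. Write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when also $Y\lesssim X$. The positive constants $c$ and $C$ may change from line to line but never depend on the iteration. First, on any bounded interval,

$$h'(y)-1=\alpha y+O(y^2),\quad |h'(y)-1|\asymp|y|,\quad yh'(y)-h(y)\asymp y^2,\quad |h(y)|\lesssim |y|. \tag{4}$$

Second, for $\gamma,\lambda\ge0$ let

$$d(\gamma,\lambda)=\sup_y\,[\gamma y-\lambda h(y)]. \tag{5}$$

This function is nonnegative, is jointly convex, and vanishes when $\gamma=\lambda$. If $\gamma=\lambda h'(y)$, the supremum is attained at $y$.

## The Algorithm

Fix a kernel $h$ and numbers $r,p,L_1>0$. Let $L_k=L_1k^{-p}$, let $U_k\ge L_1$ be nondecreasing with limit $\infty$, and choose $\lambda^1\in[L_1,U_1]^m$.

**Step 1:** Let $x_k$ minimize

$$f(x)+\frac1r\sum_{i=1}^m\lambda_i^k\,h(rg_i(x)). \tag{6}$$

**Step 2:** For $i=1,\ldots,m$ set

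$$y_i^k=rg_i(x_k),\qquad \gamma_i^k=\lambda_i^kh'(y_i^k),\qquad \lambda_i^{k+1}=\min[U_k,\max(\gamma_i^k,L_k)], \tag{7}$$

and repeat with $k+1$ in place of $k$.

With the kernel (2), these are the iterates of [11] for $r_k=r$. Step $k$ is called *truncated* for constraint $i$ if $\lambda_i^{k+1}\neq\gamma_i^k$. We assume that

(a) $f,g_1,\ldots,g_m$ are convex and differentiable;

(b) there is an $\hat x$ with $g_i(\hat x)<0$ for all $i$;

(c) the $x_k$ exist and lie in a compact set.

Assumption (c) is also made in [11]. It lets us use (4) at every $y_i^k$. Replacing $f$ and $g$ by $rf$ and $rg$, we take $r=1$ in all proofs.

Let $q(\gamma)=\inf_x[f(x)+\langle\gamma,g(x)\rangle]$ be the dual function. The optimality condition for (6) says that $x_k$ attains this infimum when $\gamma=\gamma^k$. Hence

$$q(\gamma^k)=f(x_k)+\langle\gamma^k,y^k\rangle,\qquad q(\gamma)\le q(\gamma^k)+\langle y^k,\gamma-\gamma^k\rangle\ \text{ for all }\gamma\ge0. \tag{8}$$

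Define

$$\begin{gathered}
v_i^k=\lambda_i^{k+1}-\lambda_i^k,\qquad \rho_i^k=d(\gamma_i^k,\lambda_i^{k+1}),\qquad Q_k=q(\gamma^k)-\sum_i\rho_i^k,\\
E_i^k=y_i^k(\gamma_i^k-\gamma_i^{k-1})-\rho_i^k+\rho_i^{k-1},\qquad E^k=\sum_iE_i^k .
\end{gathered} \tag{9}$$

We call $E^k$ the *gain* at iteration $k$. The idea behind $Q_k$ is that the algorithm alternately maximizes $q(\gamma)-\sum_i d(\gamma_i,\lambda_i)$ over $\gamma$ and over $\lambda$, in the manner of Csiszár and Tusnády [6].

**Lemma 1.** Assume (a)–(c). Then $E_i^k\ge0$ and $Q_k-Q_{k-1}\ge E^k$ for $k\ge2$, and the sequences $\gamma^k$ and $\lambda^k$ are bounded. For large $k$, truncation occurs only at $L_k$, and the following hold.

(i) $E_i^k\gtrsim|y_i^kv_i^k|\gtrsim (v_i^k)^2/\lambda_i^k$.

(ii) $\lambda_i^k(y_i^k)^2\lesssim E_i^k$ if step $k$ is not truncated for $i$, and in particular if $y_i^k>0$.

(iii) In all cases $\lambda_i^k(y_i^k)^2\lesssim E_i^k+L_k$ and $\rho_i^k\lesssim L_k$.

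(iv) $E_i^k=y_i^kv_i^k$ if neither step $k-1$ nor step $k$ is truncated for $i$.

**Proof:** The inequality $Q_k-Q_{k-1}\ge E^k$ is (8) with $\gamma=\gamma^{k-1}$.

Drop the index $i$ and write $y=y^k$. The intervals $[L_k,U_k]$ are nested, so $\lambda^{k+1}=(1-\theta)\lambda^k+\theta\gamma^k$ with $0\le\theta\le1$. We take $\theta=1$ for an untruncated step. By convexity,

$$\rho^k\le(1-\theta)\,d(\gamma^k,\lambda^k)=(1-\theta)[y\gamma^k-\lambda^kh(y)]. \tag{10}$$

By (5), $y\gamma^{k-1}-\rho^{k-1}\le\lambda^kh(y)$. Therefore

$$E^k\ge d(\gamma^k,\lambda^k)-\rho^k\ge\theta\lambda^k[yh'(y)-h(y)]\gtrsim\theta\lambda^ky^2 .$$

Since $|v^k|\asymp\theta\lambda^k|y|$, this proves nonnegativity, (i), and (ii) for untruncated steps.

In vector notation, $Q_1\le Q_k\le f(\hat x)+\langle\gamma^k,g(\hat x)\rangle$. By (b), $\gamma^k$ is bounded, and so is $\lambda^k$. Thus $U_k$ is eventually inactive, and from then on a step with $y>0$ is not truncated.

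For a step truncated at $L_k$ we have $(1-\theta)\lambda^k|y|\asymp\lambda^{k+1}-\gamma^k\le L_k$. Also $\rho^k\le d(0,L_k)=-L_k\inf h$. This gives (iii). Part (iv) is immediate from (9). ∎

By weak duality $Q_k$ increases to a limit $\bar Q\le f^*$, and $\sum E^k<\infty$. The next proof uses the relative entropy, as in [9], but localizes it near a limit point so that (3) is not needed.

**Theorem 1.** Assume (a)–(c). Then $f(x_k)\to\bar Q$, and every limit point $\bar\lambda$ of $\lambda^k$ satisfies $q(\bar\lambda)\ge\bar Q$. If $p>1$, then $\lambda^k$ converges and

$$\sum_{k>K}E^k\lesssim 1/K. \tag{11}$$

**Proof:** Lemma 1(iii) gives $\langle\gamma^k,y^k\rangle\to0$ and $q(\gamma^k)\to\bar Q$. Hence $f(x_k)\to\bar Q$ by (8). Since $\lambda^{k+1}-\gamma^k\to0$ and $q$ is upper semicontinuous, $q(\bar\lambda)\ge\bar Q$.

Let $p>1$, fix a limit point $\bar\lambda$, and put

$$V_k=\sum_i\left[\lambda_i^k-\bar\lambda_i-\bar\lambda_i\log(\lambda_i^k/\bar\lambda_i)\right]\ge0,$$

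where the $i$th term is $\lambda_i^k$ if $\bar\lambda_i=0$. Choose $V^*>0$ so that $V_k\le V^*$ implies $\lambda_i^k\ge\bar\lambda_i/2$ for all $i$.

Suppose $V_k\le V^*$ and $k$ is large. If $\bar\lambda_i>0$, then $y_i^k$ is small by Lemma 1(iii). The step is therefore not truncated, and

$$\log(\lambda_i^{k+1}/\lambda_i^k)=\alpha y_i^k+O((y_i^k)^2).$$

For every $i$, (4) gives $v_i^k\le\alpha\gamma_i^ky_i^k+C\lambda_i^k(y_i^k)^2+L_k$. Using Lemma 1(iii) and then (8),

$$\begin{aligned}V_{k+1}-V_k&\le\alpha\langle y^k,\gamma^k-\bar\lambda\rangle+C(E^k+L_k)\\&\le-\alpha(\bar Q-Q_k)+C(E^k+L_k).\end{aligned} \tag{12}$$

The last term is summable and $\liminf V_k=0$. Start at an iteration where both $V_k$ and the tail of this sum are small. By induction (12) holds from then on, so $V_k\to0$ and $\sum(\bar Q-Q_k)<\infty$. The terms of this sum are nonincreasing, so $\bar Q-Q_K\lesssim1/K$. This implies (11). ∎

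Theorem 1 does not say that $\bar Q=f^*$. That will follow once we find nearly feasible trial solutions.

## Convergence Rate Results

For the Euclidean proximal method with a fixed parameter, the step lengths are nonincreasing [8], and so are the corresponding gains. This suggests the following heuristic. By (11) the gain is about $K^{-2}$ near iteration $K$, so it can fall by only about $K^{-3}$ per iteration. Keeping a multiplier of size $L$ in oscillation, with relative steps $\delta$, should require a fall of about $L\delta^3$.

The difficulty is that our gain is not monotone. It can rise whenever a small multiplier grows. We will pass to shorter and shorter blocks of iterations on which it is nearly monotone.

Assume (a)–(c) and $3/2\le p<3$, and fix $0<\eta<1-p/3$. For an integer $K$ put

$$L=K^{-p},\qquad \delta=K^{p/3-1+\eta},\qquad R=K^{\eta/(14m)}.$$

In Lemmas 2–4 we suppose, for a contradiction, that infinitely many $K$ satisfy

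$$\max_i y_i^t>\delta\quad\text{for all } t\in(K,2K]. \tag{13}$$

All objects below depend on $K$, which runs through an infinite set of such integers. We pass to infinite subsets freely. Inequalities are asserted for large $K$, with constants independent of $K$.

A *window* is a nonempty block $I$ of consecutive integers in $(K,2K]$. We write $T$ for its length and $\operatorname{av}_I$ for an average over $t\in I$. For a fixed set $S\subseteq\{1,\ldots,m\}$, let $\kappa=K^{-3}R^{14|S|}$. Then

$$\kappa\ge K^{-3},\qquad L\delta^3/\kappa\ge K^{2\eta}. \tag{14}$$

A choice of one window $I$ for each $K$ is called **$S$-regular** if the following hold.

(R1) $\operatorname{av}_I E^t-\min_I E^t\lesssim\kappa T$.

(R2) For $i\notin S$, $\operatorname{av}_I E_i^t\lesssim\kappa T$.

(R3) For $i\in S$ there is a number $a_i\gtrsim\kappa T^3$ such that $\lambda_i^t\asymp\lambda_i^{t+1}\asymp a_i$ for $t\in I$, and
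$$\operatorname{av}_IE_i^t\lesssim b_i:=(\kappa^2a_i)^{1/3}.$$

Note that $b_i\gtrsim\kappa T$. By (11), the whole of $(K,2K]$ is $\emptyset$-regular. A subwindow of an $S$-regular window is again $S$-regular if its length is $\asymp T$.

**Lemma 2.** If $I$ is $S$-regular, then $S\ne\{1,\ldots,m\}$ and $T\gtrsim K^{2\eta}$. For $i\in S$ and $t\in I$, neither step $t-1$ nor step $t$ is truncated.

**Proof:** By (13), some $i$ has $y_i^t>\delta$ for at least $T/m$ values of $t\in I$. Lemma 1(ii) gives $\operatorname{av}_IE_i^t\gtrsim\delta^2\min_I\lambda_i^t$.

If $i\in S$, then (R3) gives $L\delta^3\lesssim a_i\delta^3\lesssim\kappa$, contrary to (14). So $i\notin S$, and (R2) gives $\kappa T\gtrsim L\delta^2$.

By (14), $T\gtrsim K^{2\eta}$ and $\kappa T^3\gtrsim L(L\delta^3/\kappa)^2\ge LK^{4\eta}$. The multipliers indexed by $S$ are thus far above the lower bound. ∎

From now on, $S$ is a set of largest cardinality for which an $S$-regular choice exists.

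**Lemma 3.** Every $S$-regular choice $I$ satisfies

$$\lambda_i^t<\kappa\,(T/R^2)^3\quad\text{for } i\notin S,\ t\in I. \tag{15}$$

**Proof:** Suppose (15) fails for infinitely many $K$, at a fixed $i$ and some $t\in I$. Take a subwindow $I'$ containing $t$, of length $T'=\lceil T/R^7\rceil$. By Lemma 2, $T'\asymp T/R^7$.

Put $\kappa'=R^{14}\kappa$. Passing from $I$ to $I'$ multiplies averages of nonnegative quantities by at most $R^7$. Moreover,

$$\kappa'T'\asymp R^7\kappa T,\qquad \kappa'T'^3\asymp\kappa T^3/R^7,\qquad(\kappa'/\kappa)^{2/3}\ge R^7 .$$

Hence (R1)–(R3) hold on $I'$ with $\kappa'$ in place of $\kappa$.

By Lemma 1(i), the Cauchy–Schwarz inequality and (R2),

$$\sum_{u\in I'}\left|\sqrt{\lambda_i^{u+1}}-\sqrt{\lambda_i^u}\right|\lesssim\Big(T'\sum_{u\in I}E_i^u\Big)^{1/2}\lesssim(\kappa T^3/R^7)^{1/2}=o\Big(\sqrt{\lambda_i^t}\Big).$$

So $\lambda_i^u$ and $\lambda_i^{u+1}$ are comparable to $a_i:=\lambda_i^t$ for $u\in I'$. Also $a_i\gtrsim\kappa'T'^3$, and therefore $\operatorname{av}_{I'}E_i^u\lesssim\kappa'T'\lesssim(\kappa'^2a_i)^{1/3}$.

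Thus $I'$ is $(S\cup\{i\})$-regular, contradicting the choice of $S$. ∎

The next lemma replaces monotonicity of the gain. For $k<k'$ put $J=(k,k']$ and $\ell=k'-k$, and define

$$G_i=y_i^k(\gamma_i^{k'}-\gamma_i^k)-\rho_i^{k'}+\rho_i^k,\qquad D_i=\ell E_i^k+\sum_{t\in J}E_i^t-2G_i .$$

Lemma 1 and (8) give $\sum_JE^t\le Q_{k'}-Q_k\le\sum_iG_i$. Consequently

$$\sum_{t\in J}(E^t-E^k)+\sum_iD_i\le0. \tag{16}$$

**Lemma 4.** Let $I$ be $S$-regular and let $k<k'$ belong to $I$.

(i) If $i\notin S$, $\lambda_i^{k'}\le R\lambda_i^k$ and $\ell\ge R(\lambda_i^k/\kappa)^{1/3}$, then
$$D_i\ge\sum_{t\in J}E_i^t-C\kappa\ell^2.$$

(ii) If $i\in S$, then
$$D_i\ge\ell E_i^k-CT(b_iE_i^k)^{1/2}.$$

(iii) If $i\in S$ and $E_i^k\lesssim b_i$, then
$$D_i\ge c\,a_i\sum_{t\in J}(y_i^t-y_i^k)^2-C\kappa\ell^2 .$$

**Proof:** Drop the index $i$ and write $y=y^k$.

*Part (i).* We must show that $2G\le\ell E^k+C\kappa\ell^2$. By (5), $y\gamma^{k'}-\rho^{k'}\le\lambda^{k'+1}h(y)$. By (10), $\rho^k-y\gamma^k\le-\lambda^kh(y)$. Hence

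$$G\le h(y)(\lambda^{k'+1}-\lambda^k). \tag{17}$$

Suppose step $k$ is not truncated. We have $\lambda^{k'+1}\lesssim\lambda^{k'}\le R\lambda^k$, so Lemma 1(ii) gives

$$2G\le CR\lambda^k|y|\le\ell E^k+CR^2\lambda^k/\ell\le\ell E^k+C\kappa\ell^2 .$$

Suppose step $k$ is truncated. Then $y<0$, $\lambda^{k+1}=L_k$ and $\lambda^{k'+1}\ge L_{k'}$. By (17) and Lemma 1(i),

$$G\lesssim|y|\,(|v^k|+L_k-L_{k'})\lesssim E^k+\ell L/K .$$

The hypothesis on $\ell$ and (14) give $\ell\to\infty$, so the first term is absorbed by $\ell E^k$. For the second term,

$$\kappa\ell\gtrsim(\kappa^2L)^{1/3}\ge K^{-2}L^{1/3}\ge L/K,$$

where the last inequality uses $p\ge3/2$.

*Part (ii).* By Lemma 2 there is no truncation, so $G=y\sum_Jv^t$. Lemma 1(ii) gives $|y|\lesssim(E^k/a)^{1/2}$. Lemma 1(i) and (R3) give $\sum_J|v^t|\lesssim T(ab)^{1/2}$. The claim follows.

*Part (iii).* The hypothesis gives

$$a|y|^3\lesssim\kappa,\qquad\ell|y|\lesssim1. \tag{18}$$

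Put $\psi=h'-1$. By Lemma 1(iv),

$$D=\sum_{t\in J}\left[\lambda^ky\psi(y)+\lambda^t\psi(y^t)(y^t-2y)\right].$$

For $y$ and $z$ in a bounded interval,

$$\psi(z)(z-2y)\ge c(z-y)^2-\alpha y^2-C|y|^3. \tag{19}$$

If $|z|\le4|y|$, this follows from the expansion in (4). If $|z|>4|y|$, both factors on the left have the sign of $z$ and have size comparable to $|z|$, so (19) again holds.

Let $W=\sum_J(y^t-y)^2$. For $t\in J$,

$$|\lambda^t-\lambda^k|\lesssim a\sum_{u=k}^{k'}|y^u|\lesssim a\big(\ell|y|+\sqrt{\ell W}\big).$$

Using (19) in the formula for $D$, we obtain

$$\begin{aligned}D&\ge c\,aW-Ca\ell^2|y|^3-Ca\ell^{3/2}y^2\sqrt W\\&\ge\tfrac12c\,aW-Ca(\ell^2|y|^3+\ell^3y^4).\end{aligned}$$

Now apply (18). ∎

**Theorem 2.** Assume (a)–(c) and $3/2\le p<3$. For every kernel, every $\eta>0$, and all sufficiently large $K$,

$$\min_{K<k\le2K}\ \max_i\,g_i(x_k)\le K^{p/3-1+\eta}. \tag{20}$$

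**Proof:** We may take $\eta<1-p/3$. Suppose (13) holds for infinitely many $K$, and choose $S$ as above.

Define the *type* of iteration $t$ to be the integer vector

$$\big(\lfloor\log_R\lambda_i^t\rfloor\big)_{i\notin S}.$$

Since $K^{-3}\lesssim\lambda_i^t\lesssim1$ and $R$ is a fixed power of $K$, the number of types is bounded independently of $K$. Among all $S$-regular choices containing a constant number of types, select one, $I$, for which this number is least. Then, for large $K$, **every $S$-regular choice of subwindows of $I$ contains all the types that occur in $I$.** We will construct one that does not.

By (R1), the first quarter of $I$ contains an iteration whose gain exceeds $\min_IE^t$ by at most $C\kappa T$. Hence, for a sufficiently large constant $C_1$, a minimizer $k$ of $E^t+C_1\kappa t$ over $I$ lies in the first half of $I$.

For any $k'>k$ in $I$, we can write (16) as

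$$\sum_{t\in J}\big(E^t-E^k+C_1\kappa\ell\big)+\sum_iD_i\le C_1\kappa\ell^2. \tag{21}$$

By the choice of $k$, every term of the first sum is nonnegative. Set

$$\tau=\max_{i\notin S}(\lambda_i^k/\kappa)^{1/3}.$$

Lemma 3 gives $\tau<T/R^2$. If $k'$ has the same type as $k$ and $\ell\ge R\tau$, then Lemma 4(i) applies to every $i\notin S$. We use two such values of $k'$.

*A distant return.* The last quarter of $I$ is $S$-regular, so it contains a $k'$ of the same type as $k$. For this $k'$ we have $\ell\asymp T$ and $\ell\ge R\tau$.

By Lemma 4(ii), there is a constant $C_2$ such that $D_i\ge cTE_i^k$ whenever $i\in S$ and $E_i^k\ge C_2b_i$. Every other index has $D_i\ge-C\kappa T^2$, by Lemma 4(i) or (iii). Thus (21) shows that $E_i^k\lesssim\kappa T\lesssim b_i$ for the indices of the first kind. In all cases,

$$E_i^k\lesssim b_i\quad\text{for } i\in S. \tag{22}$$

*The first return.* Now let $k'$ be the first iteration of the same type as $k$ with $k'-k\ge R\tau$. It exists in $I$ by the preceding paragraph. By (22), Lemma 4(iii) applies to every $i\in S$. Substituting parts (i) and (iii) of that lemma into (21) gives

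$$\sum_{t\in J}\Big[\big(E^t-E^k+C_1\kappa\ell\big)+\sum_{i\notin S}E_i^t+\sum_{i\in S}a_i(y_i^t-y_i^k)^2\Big]\lesssim\kappa\ell^2 .$$

All three groups of terms are nonnegative. The first gives (R1) for the window $J$, and the second gives (R2). The third, with (22), gives for $i\in S$

$$\operatorname{av}_JE_i^t\lesssim a_i\operatorname{av}_J(y_i^t)^2\lesssim b_i+\kappa\ell\lesssim b_i .$$

The other requirements of (R3) are inherited from $I$. Therefore $J$ is $S$-regular.

Apply Lemma 3 to $J$, at the iteration $k'$ and an index $i$ attaining $\tau$. We obtain

$$\kappa\tau^3/R\le\lambda_i^{k'}<\kappa\,(\ell/R^2)^3 ,$$

so $\ell>R^{5/3}\tau\ge2R\tau$. By the definition of $k'$, the window $\{t:k+\ell/2<t<k'\}$ contains no iteration of the same type as $k$. Its length is comparable to $\ell$, so it is $S$-regular. This contradicts the choice of $I$. ∎

We can now answer the first half of our question.

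**Theorem 3.** Assume (a)–(c) and $0<p<3$. For every kernel and every fixed $r>0$:

(i) $f(x_k)\to f^*$, and a subsequence of $x_k$ converges to an optimal solution of NLP;

(ii) every limit point of $\lambda^k$ is an optimal Lagrange multiplier;

(iii) if $p>1$, the whole sequence $\lambda^k$ converges.

**Proof:** We claim that $\liminf_k\max_iy_i^k\le0$. Otherwise Lemma 1(ii) gives $E^k\gtrsim k^{-p}$ for large $k$. This contradicts $\sum E^k<\infty$ when $p\le1$, and it contradicts (11) when $1<p<2$. For $2\le p<3$ the claim follows from Theorem 2.

By (c), some limit point of $x_k$ is feasible. Its objective value is $\bar Q\le f^*$ by Theorem 1. Hence it is optimal and $\bar Q=f^*$. The remaining assertions now follow from Theorem 1. ∎

## Sharpness of the Exponents

We prescribe the iterates first and then build a convex function around them, using the construction for cyclically monotone sets in [13, Theorem 24.8]. Bolte and Pauwels [5] obtain counterexamples for other methods by a similar strategy. Here three small multipliers oscillate, while a fourth drifts slowly and supplies the curvature needed for convexity.

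**Theorem 4.** Fix a kernel and $r,p,L_1>0$. Let $0\le\beta<1$ satisfy $p+3\beta>3$. There are a program in $\mathbb R^4$, with a coercive convex $C^1$ objective and four linear constraints, and a starting vector $\lambda^1$, with the following properties whenever $U_1$ is sufficiently large.

(i) Assumptions (a)–(c) hold, each $x_k$ is the unique minimizer of (6), and no step is truncated.

(ii) $\max_ig_i(x_k)\gtrsim k^{-\beta}$ for every $k$.

(iii) If $\beta=0$ and $h'''(0)<h''(0)^2$, then $\lambda^k$ converges to a nonoptimal vector and $\lim f(x_k)<f^*$.

Murphy's kernel has $h''(0)=2$ and $h'''(0)=3$, so (iii) applies to it for every $p>3$. For $p<3$, part (ii) shows that the exponent in (20) cannot be lowered for any kernel.

**Proof:** Choose $\epsilon>0$ with $3+2\epsilon\le p+3\beta$. Since $\beta<1$, we also have $p+\beta>1+\epsilon$ and $p>\epsilon$. Number the constraints $0,1,2,3$. With $s=k+k_0$, prescribe

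$$\lambda_0^k=B(1+s^{-\epsilon}),\qquad\lambda_j^k=As^{-p}\exp\!\big[\sigma\cos(s^{1-\beta}+2\pi j/3)\big]\quad\text{for } j=1,2,3 .$$

Let $\phi$ be the inverse of $\log h'$ near zero. It is $C^2$, with $\phi(0)=0$ and $\phi'(0)>0$. Put

$$\gamma^k=\lambda^{k+1},\qquad u_i^k=\log(\lambda_i^{k+1}/\lambda_i^k),\qquad y_i^k=\phi(u_i^k).$$

We choose $\sigma>0$ small and then $k_0$ large, so that all $u_i^k$ lie in a small interval where $\phi'$ is positive and bounded away from zero. Next we choose $A$ so that $\lambda_j^1\ge L_1$ and $\lambda_j^{k+1}\ge L_k$ for all $k$ and $j\ge1$. The constant $B\ge L_1$ is chosen below, and the $y^k$ do not depend on it. The limit of $\gamma^k$ is $\bar\gamma=(B,0,0,0)$.

Let $\Delta=(s+1)^{1-\beta}-s^{1-\beta}$, so that $0<\Delta\le1$ and $\Delta\asymp s^{-\beta}$. For $j=1,2,3$,

$$u_j^k=-p\log(1+1/s)-2\sigma\sin(\Delta/2)\sin(s^{1-\beta}+\Delta/2+2\pi j/3).$$

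The three values of the last sine sum to zero, and one of them is at most $-1/2$. Thus, for $k_0$ large,

$$\max_{j\ge1}y_j^k\gtrsim k^{-\beta}. \tag{23}$$

Under the hypotheses of (iii), $\phi''(0)>0$, so $\phi(u)\ge\phi'(0)u+cu^2$ near zero. In that case, again for $k_0$ large,

$$y_1^k+y_2^k+y_3^k\ge c_0>0\quad\text{for all } k. \tag{24}$$

We next verify that the prescribed data are compatible with concavity. Differentiating $\log\lambda_i^k$ twice with respect to $s$ gives the following estimates, with $j\ge1$ and constants independent of $B$:

$$\begin{aligned}
&y_0^{k+1}-y_0^k\asymp k^{-2-\epsilon}, &&\gamma_0^k-\gamma_0^{k+1}\asymp Bk^{-1-\epsilon},\\
&|y_j^k|\lesssim k^{-\beta},\quad|y_j^{k+1}-y_j^k|\lesssim k^{-2\beta},\qquad&&|\gamma_j^{k+1}-\gamma_j^k|\lesssim k^{-p-\beta}.
\end{aligned}$$

Let $k<t$, $\nu\ge k$, and $w=\min(t-k,k)$. These estimates give $y_0^t-y_0^k\gtrsim wk^{-2-\epsilon}$ and $|y_j^t-y_j^k|\lesssim wk^{-2\beta}$. Hence

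$$\langle y^k-y^t,\gamma^{\nu+1}-\gamma^\nu\rangle\ge w\left[cBk^{-2-\epsilon}\nu^{-1-\epsilon}-Ck^{-2\beta}\nu^{-p-\beta}\right].$$

The ratio of the second monomial to the first is at most $k^{3+2\epsilon-p-3\beta}\le1$. Fix $B$ so large that the right side is at least $wk^{-2-\epsilon}\nu^{-1-\epsilon}$.

To obtain a differentiable objective we make a small perturbation. Choose an even $N$ with $\epsilon(N-2)\ge1$, and set

$$\omega(\gamma)=\zeta\|\gamma-\bar\gamma\|^N,\qquad z^k=y^k+\nabla\omega(\gamma^k).$$

We have

$$\|\gamma^k-\bar\gamma\|\lesssim k^{-\epsilon},\qquad \|\gamma^k-\gamma^t\|\lesssim wk^{-1-\epsilon},\qquad \|\gamma^{\nu+1}-\gamma^\nu\|\lesssim\nu^{-1-\epsilon}.$$

The first two estimates give $\|\nabla\omega(\gamma^k)-\nabla\omega(\gamma^t)\|\lesssim\zeta wk^{-2-\epsilon}$. For small $\zeta>0$, therefore,

$$\langle z^k-z^t,\gamma^{\nu+1}-\gamma^\nu\rangle\ge0\quad\text{whenever } k\le t \text{ and } k\le\nu. \tag{25}$$

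Define $q_1=0$ and $q_{\nu+1}=q_\nu+\langle z^\nu,\gamma^{\nu+1}-\gamma^\nu\rangle$. The $q_k$ are bounded. The quantity $q_k+\langle z^k,\gamma^t-\gamma^k\rangle-q_t$ equals

$$\sum_{\nu=k}^{t-1}\langle z^k-z^\nu,\gamma^{\nu+1}-\gamma^\nu\rangle\ \text{ if } t>k,\qquad\sum_{\nu=t}^{k-1}\langle z^\nu-z^k,\gamma^{\nu+1}-\gamma^\nu\rangle\ \text{ if } t<k .$$

Both sums are nonnegative by (25). Thus

$$\tilde q(\gamma)=\inf_k\,[q_k+\langle z^k,\gamma-\gamma^k\rangle]$$

is a Lipschitz concave function with supergradient $z^k$ at $\gamma^k$. The function $q=\tilde q-\omega$ is strictly concave, decreases superlinearly at infinity, and has supergradient $y^k$ at $\gamma^k$.

Now define the program by

$$f(x)=\max_{\gamma\in\mathbb R^4}[q(\gamma)-\langle\gamma,x\rangle],\qquad g_i(x)=x_i .$$

The maximizer is unique, so $f$ is convex and $C^1$. It is coercive because $q$ is finite near zero. The dual function of this program is $q$, and $\nabla f(y^k)=-\gamma^k$.

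Since $\gamma_i^k=\lambda_i^kh'(y_i^k)$, the point $x_k=y^k$ minimizes (6). It is the only minimizer because $h$ is strictly convex near each $y_i^k$. This proves (i) when $U_1\ge\sup_{i,k}\lambda_i^k$, and (ii) is (23).

For (iii), take $\zeta$ small enough that (24) holds for $z^k$ with $c_0/2$ in place of $c_0$. Let $\mathbf e=(0,1,1,1)$. Each affine function defining $\tilde q$ has slope at least $c_0/2$ along $\mathbf e$. For small $\theta>0$,

$$f^*\ge q(\bar\gamma+\theta\mathbf e)\ge q(\bar\gamma)+c_0\theta/2-C\theta^N>q(\bar\gamma).$$

Finally, $f(x_k)=q(\gamma^k)-\langle\gamma^k,y^k\rangle\to q(\bar\gamma)$. ∎

Murphy also assumes a compact feasible region. For his kernel this can be arranged by adding a constraint $\|x\|^2\le\varrho^2$ with $\varrho$ large. Its term in (6) takes its least possible value at every $x_k$, so the trial solutions do not change.

## Conclusion

On convex programs satisfying (a)–(c), Murphy's algorithm does not need a growing penalty parameter. The lower bound alone is sufficient if it decays like $k^{-p}$ with $p<3$. With $p>3$ the algorithm can settle on a nonoptimal multiplier while all its trial solutions violate the constraints by a fixed margin. For $3/2\le p<3$ the worst-case exponent for the least infeasibility is $1-p/3$, whatever the kernel.

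Several points remain unsettled. The factor $K^\eta$ in Theorem 2 prevents us from deciding the case $p=3$, and we have not determined the best rate for $p<3/2$. Theorem 3 asserts feasibility in the limit only along a subsequence. The objective in Theorem 4 is shown only to be $C^1$, and smoother programs may tolerate a faster decay of $L_k$.

---

1. Auslender, A., M. Teboulle and S. Ben-Tiba, "Interior Proximal and Multiplier Methods Based on Second Order Homogeneous Kernels," Math. Oper. Res. 24 (1999), pp. 645–668.

2. Ben-Tal, A. and M. Zibulevsky, "Penalty/Barrier Multiplier Methods for Convex Programming Problems," SIAM J. Optim. 7 (1997), pp. 347–366.

3. Birgin, E. G., R. A. Castillo and J. M. Martínez, "Numerical Comparison of Augmented Lagrangian Algorithms for Nonconvex Problems," Comput. Optim. Appl. 31 (2005), pp. 31–55.

4. Birgin, E. G., A. De Marchi and P. Mehlitz, "Elastically Safeguarded Augmented Lagrangian Methods," arXiv:2607.02697, 2026.

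5. Bolte, J. and E. Pauwels, "Curiosities and Counterexamples in Smooth Convex Optimization," Math. Programming 195 (2022), pp. 553–603.

6. Csiszár, I. and G. Tusnády, "Information Geometry and Alternating Minimization Procedures," Statistics and Decisions, Supplement 1 (1984), pp. 205–237.

7. De Marchi, A., T. Hoheisel and P. Mehlitz, "Augmented Lagrangian Methods for Fully Convex Composite Optimization," arXiv:2511.07117, 2025.

8. Güler, O., "On the Convergence of the Proximal Point Algorithm for Convex Minimization," SIAM J. Control Optim. 29 (1991), pp. 403–419.

9. Iusem, A. N., B. F. Svaiter and M. Teboulle, "Entropy-Like Proximal Methods in Convex Programming," Math. Oper. Res. 19 (1994), pp. 790–814.

10. Laude, E., "All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization," arXiv:2602.15710, 2026.

11. Murphy, F. H., "A Generalized Lagrange Multiplier Function Algorithm for Nonlinear Programming," Discussion Paper No. 114, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

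12. Polyak, R. and M. Teboulle, "Nonlinear Rescaling and Proximal-Like Methods in Convex Optimization," Math. Programming 76 (1997), pp. 265–284.

13. Rockafellar, R. T., Convex Analysis, Princeton University Press, Princeton, 1970.

14. Rockafellar, R. T., "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming," Math. Oper. Res. 1 (1976), pp. 97–116.

15. Silva, P. J. S., J. Eckstein and C. Humes, Jr., "Rescaling and Stepsize Selection in Proximal Methods Using Separable Generalized Distances," SIAM J. Optim. 12 (2001), pp. 238–261.

16. Teboulle, M., "Convergence of Proximal-Like Algorithms," SIAM J. Optim. 7 (1997), pp. 1069–1083.

17. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming 60 (1993), pp. 1–19.
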